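# A Data-Complexity Trichotomy for Path Queries with Anchored String Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive xregex path queries (CXRPQs) add string variables to conjunctive regular path queries. Their data complexity is in NL if no variable is referenced under a star, and it can be PSPACE-hard otherwise. We study *anchored* queries, in which every variable definition is a whole edge label and contains neither another definition nor a starred reference. All other edges may use the variables without restriction.

For every anchored query that is acyclic and has no projection, the data complexity is in NL, NP-complete or PSPACE-complete. The first case holds when answers always have witnessing paths of polynomial length. The second holds when this fails but the path labels can always be chosen to have grammars of polynomial size, and the third holds otherwise. The case depends only on the edge labels, and its upper bound holds for arbitrary graph patterns and projections. The proof combines the limitedness theorem for distance automata with a sieve. We leave open whether the case of a given query is decidable.

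## 1 Introduction

A conjunctive regular path query (CRPQ) is a graph pattern whose edges carry regular expressions. It asks for paths that match these expressions, but it cannot compare the paths with each other. Schmid [19] removed this limitation by adding string variables, known from practical regular expressions as backreferences. In his *conjunctive xregex path queries* (CXRPQs), a definition $x\{\beta\}$ stores a word matched by $\beta$, and a reference $x$ on any edge stands for that word.

Schmid showed that a fixed CXRPQ can be PSPACE-hard to evaluate. He also gave two conditions that restore the NL data complexity of CRPQs: no reference occurs under a star, or the stored words have bounded length. Both exclude the most distinctive feature of the language, which is to repeat a word of unbounded length an unbounded number of times.

### 1.1 Main Goal of this Work

We ask which queries can use this feature and remain tractable, and how hard the others are. The answer is sensitive to small changes. Each row below describes a query with two disjoint edges whose end nodes are given.

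| First edge | Second edge | Data complexity |
|---|---|---|
| $x\{a^*\}$ | $(xb)^*$ | NP-complete |
| $x\{a^*\}$ | $(xa^*b)^*$ | in NL |
| $x\{a^*\}$ | $(x^+b)^*$ | in NL |
| $x\{(a\vee b)^*\}$ | $(x(a\vee b)^*c)^*$ | PSPACE-complete |
| $x\{(a\vee b)^*\}$ | $(xc)^*\vee((a\vee b)^*c)^*$ | in NL |

The third query imposes unboundedly many divisibility conditions on the length of $x$, and it is still easy. The fifth contains a hard expression that is absorbed by another alternative. In general, absorption can be partial and can use other variables at shifted positions. A classification must account for both effects.

### 1.2 Anchored String Variables

We call a query *anchored* if every variable is defined by a whole edge label $x\{\beta\}$, where $\beta$ contains no definition and no reference under a star. Variables thus name entire paths, as they do in the extended CRPQs of Barceló et al. [4]. The other edges carry arbitrary regular expressions over letters and variables. We make no assumption on determinism, star height or the number of variables.

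Every CXRPQ without starred references inside definitions is equivalent to a union of anchored ones. To see this, multiply out the alternations that contain definitions, move inner definitions to new edges, and split edges at the remaining definitions. This covers Schmid's variable-star free fragment as well as his PSPACE-hard query. The translation introduces unions and projection, so it transfers only upper bounds to the original query.

### 1.3 Earlier Work

Bagan, Bonifati and Groz [2] and Martens, Niewerth and Popp [18] proved trichotomies for regular path queries under simple-path and trail semantics. Figueira and Ramanathan [9] classified the combined and parameterised complexity of classes of extended CRPQs, whose data complexity is always in NL. Barceló and Muñoz [6] studied graph queries that compare paths through word equations.

Regular expressions over letters and variables were investigated by Barceló, Libkin and Reutter [5]. Their bounds for existentially quantified variables concern finite ranges. Anderson et al. [1] showed that it is PSPACE-complete whether an automaton accepts a proper power, which corresponds to one particular query with a starred reference. We know of no earlier classification of queries with such references.

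### 1.4 Technical Contributions

Our main result (Theorem 1) is a trichotomy between NL, NP-complete and PSPACE-complete for the individual anchored queries that are acyclic and projection-free. The cases are characterised by the size of witnesses, without any complexity assumption. Unless P = NP, such a query is tractable exactly if it has witnesses of polynomial length, and then it is in NL. The theorem also classifies every fragment that is given by a set of anchored edge labellings and allows arbitrary graph patterns.

The proof consists of two dichotomies. In each, a distance automaton searches for the cheapest way to parse a witness again. The first automaton pays for references to words that are far from periodic. The second pays for periodic factors whose length is prescribed exactly. Bounded cost leads to an algorithm, and unbounded cost lets us simulate the intersection of finite automata. The main difficulty is that the values of the variables can be arbitrarily long, while the number of states must depend on the query alone.

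We use the algebraic form, due to Leung [17] and Simon [20], of Hashiguchi's limitedness theorem [14]. Distance automata were applied to the boundedness of graph queries by Barceló, Figueira and Romero [3]. Building long words from non-commuting loops so that they cannot overlap by accident is a known technique, used for instance by Havlena et al. [15].

## 2 Preliminaries

We fix a finite alphabet $\Sigma$ and write $[n]=\{1,\dots,n\}$. Positions in a word lie between its letters. Hardness refers to logspace reductions.

### 2.1 Periods and Breaks

A number $p\ge1$ is a *period* of a word if any two of its letters at distance $p$ are equal. A word is *$T$-periodic* if it has a period at most $T$. This includes all words of length at most $T$. A *$T$-break* is a word of length $2T$ that is not $T$-periodic.

Let $\kappa(u)$ be the least $T\ge1$ such that $u$ is a product of $T$ possibly empty $T$-periodic words. Clearly, $\kappa(uv)\le\kappa(u)+\kappa(v)$.

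**Lemma 1.**

(a) *If two $T$-periodic factors of a word overlap in at least $2T-1$ letters, then they have the same least period, and it is a period of their union.*

(b) *A word of length at least $2T$ that contains no $T$-break is $T$-periodic.*

*Proof.* Let $p,p'$ be the least periods in (a). By the theorem of Fine and Wilf [10], the overlap has period $\gcd(p,p')$. It contains a full period of each factor, so both factors have period $\gcd(p,p')$. This gives (a). For (b), apply (a) to consecutive factors of length $2T$. ∎

### 2.2 Graph Databases and Queries

A *graph database* $\mathcal D$ is a finite directed graph with edge labels from $\Sigma$. A *conjunctive xregex* $\bar\alpha=(\alpha_1,\dots,\alpha_m)$ is a tuple of regular expressions with definitions and references of shared variables [19]. It describes a set of word tuples, its *matches*. Definition 1 gives the semantics in the case we need.

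A CXRPQ $q$ is a graph pattern whose edges are labelled by $\alpha_1,\dots,\alpha_m$, together with a tuple of free node variables. Suppose the pattern's nodes are mapped to nodes of $\mathcal D$, and there is a match $(w_1,\dots,w_m)$ such that each $w_i$ labels a path between the images of the ends of edge $i$. Then the image of the free variables is an *answer*, and the match is a *witness* for it. The problem $\mathrm{Check}(q)$ asks whether a given tuple is an answer on a given database.

The next lemma is a weak form of Chrobak's normal form [8].

**Lemma 2.** *Suppose $v^\ell$ with $\ell\ge N$ labels a path from $s$ to $t$ in a graph with at most $N$ nodes. Then there is a* modulus *$p\in[N]$ such that $v^{\ell'}$ labels a path from $s$ to $t$ whenever $\ell'\equiv\ell\pmod p$ and $\ell'\ge\min(\ell,2N^2)$.*

*Proof.* Regard paths labelled $v$ as single edges. The given path visits a node $z$ that lies on a cycle of some length $p\le N$. Take a shortest path from $s$ to $t$ through $z$ whose length is congruent to $\ell$ modulo $p$. Neither before nor after the first visit of $z$ does it repeat a pair of a node and a residue. Its length is therefore at most $\min(\ell,2N^2)$. Now insert copies of the cycle. ∎

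### 2.3 Distance Automata

A *distance automaton* is a nondeterministic finite automaton (NFA) in which every transition costs $0$ or $1$. A run *pays* at a letter if it reads that letter with cost $1$. The automaton is *limited* if there is a constant such that every accepted word has an accepting run of at most that cost.

Each letter defines a matrix of costs, with entry $\infty$ where there is no transition. We view these as matrices over $0<1<\omega<\infty$, with the product $(EE')(p,q)=\min_z\max(E(p,z),E'(z,q))$. For idempotent $E$, let
$$E^\sharp(p,q)=\min_z\max\bigl(E(p,z),\,E(z,z)^\sharp,\,E(z,q)\bigr),$$
where $1^\sharp=\omega$ and the other three values are unchanged by $\sharp$.

**Lemma 3** ([17, 20]). *If a distance automaton is not limited, then the closure of its letter matrices under products and $\sharp$ contains a matrix whose least entry between an initial and a final state is $\omega$.*

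Letters with the same matrix are interchangeable, so there are essentially finitely many automata with at most $n$ states. Hence the limited ones have a common cost bound $H(n)$, whatever their alphabets.

### 2.4 A Sieve Bound

We need a standard consequence of the fundamental lemma of Brun's sieve [13, Theorem 2.5].

**Lemma 4.** *For every $d\geq 1$ there is a constant $c$ with the following property. Let $N\ge2$, and forbid at most $d$ residue classes modulo each prime $p$ with $d<p\le N$. Then some integer $t$ with $0\le t\le N^c$ lies in no forbidden class.*

## 3 Anchored CXRPQs

Let $X$ be a finite set of string variables. For a regular expression $\beta$ over $\Sigma\cup X$ and a mapping $\psi:X\to\Sigma^*$, let $\psi(\beta)$ be the language obtained by substituting $\psi(x)$ for every $x$.

**Definition 1.** A conjunctive xregex $\bar\alpha=(\alpha_1,\dots,\alpha_m)$ is *anchored* if each component is of one of two kinds.

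- A *using* component is any regular expression over $\Sigma\cup X$.
- A *defining* component has the form $x\{\beta\}$, where $\beta$ is a regular expression over $\Sigma\cup X$ with no variable under a star or plus.

Every variable must have exactly one defining component, and definitions must not depend on each other cyclically. A tuple $(w_1,\dots,w_m)$ is a *match* if there is a $\psi$ with $w_i\in\psi(\alpha_i)$ for all using components, and $w_i=\psi(x)\in\psi(\beta)$ for all defining components $\alpha_i=x\{\beta\}$.

A query is *acyclic* if its pattern, as an undirected multigraph, is a forest. It is *projection-free* if all node variables are free. It has *short witnesses* if every answer on every $\mathcal D$ has a witness whose words have length polynomial in $|\mathcal D|$. It has *compressible witnesses* if these words can be chosen to have straight-line grammars of polynomial size.

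**Theorem 1.** *For every anchored $\bar\alpha$, exactly one of the following holds for all acyclic, projection-free queries $q$ labelled by $\bar\alpha$.*

1. *$q$ has short witnesses, and $\mathrm{Check}(q)$ is in NL.*
2. *$q$ has compressible but not short witnesses, and $\mathrm{Check}(q)$ is NP-complete.*
3. *$q$ does not have compressible witnesses, and $\mathrm{Check}(q)$ is PSPACE-complete.*

*The upper bounds on witnesses and on complexity hold for every query labelled by $\bar\alpha$.*

We call the number of the case the *type* of $\bar\alpha$. Taking the largest type that occurs in a set gives the following.

**Corollary 1.** *Let $\mathcal C$ be any set of anchored conjunctive xregex. The data complexity of the fragment of all queries labelled from $\mathcal C$ is in NL, NP-complete or PSPACE-complete. Unless P = NP, the labellings of type 1 give the unique largest such fragment with polynomial-time data complexity.*

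From now on, $\bar\alpha$ is fixed and constants may depend on it. The rest of this section provides a normal form and a tool for lower bounds. Sections 4 and 5 prove the two dichotomies, and Section 6 combines them.

### 3.1 Atoms and Parsers

The body of each definition can be multiplied out into an alternation of products of references and variable-free expressions. A *shape* is a choice of one alternative for every variable. There are finitely many shapes.

Fix a shape. For each variable-free factor in a chosen alternative, introduce a symbol $y$, called an *atom*. Let $\Gamma_y$ be the language of this factor, given by a fixed NFA. Resolving references turns each variable $x$ into a word $\tau_x$ over the atoms.

The *parser* of a using component is obtained from a fixed NFA for it by replacing every transition labelled $x$ with a chain labelled $\tau_x$. The parser of the component that defines $x$ is a single chain labelled $\tau_x$. Here and below, the inner states of a chain are new.

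An *assignment* $\sigma$ gives every atom a value $\sigma(y)\in\Gamma_y$. A *parsed match* consists of a shape, an assignment and an accepting path in each parser. The matches of $\bar\alpha$ are exactly the tuples of labels of such paths under $\sigma$. An atom is *$T$-light* if $\kappa(\sigma(y))\le T$, and *$T$-heavy* otherwise.

### 3.2 Simulating Intersection

**Definition 2.** Let $\Delta$ be $\{0\}$ or $\{0,1\}$. We say that $\bar\alpha$ *simulates intersection over $\Delta$* if, from deterministic automata (DFAs) $A_1,\dots,A_r$ over $\Delta$, one can compute in logarithmic space NFAs for languages $L_1,\dots,L_m$ with the following properties.

- Each $L_i$ either equals $\{\varepsilon\}$ or does not contain $\varepsilon$.
- *Completeness.* If $\bigcap_jL(A_j)\neq\emptyset$, then $L_1\times\dots\times L_m$ contains a match.
- *Soundness.* Every match in this product contains, in one of its words, a factor $\varphi(t)$ with $t\in\bigcap_jL(A_j)$. Here $\varphi$ comes from a fixed finite set of injective morphisms, each of which maps all letters to words of equal length.

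**Lemma 5.** *Let $q$ be acyclic, projection-free and labelled by $\bar\alpha$. If $\bar\alpha$ simulates intersection over $\{0\}$, then $\mathrm{Check}(q)$ is NP-hard and $q$ does not have short witnesses. If it does so over $\{0,1\}$, then $\mathrm{Check}(q)$ is PSPACE-hard and $q$ does not have compressible witnesses.*

*Proof.* Contract edge $i$ of the pattern if $L_i=\{\varepsilon\}$. Otherwise replace it by an NFA for $L_i$ whose only initial state has no incoming transitions and whose only final state has no outgoing ones. Since the pattern is a forest, the paths between the ends of edge $i$ have exactly the labels in $L_i$. So the pattern's nodes form an answer if and only if the DFAs accept a common word. That problem is NP-hard over $\{0\}$ [11, 21] and PSPACE-hard over $\{0,1\}$ [16].

Over $\{0\}$, let $A_j$ accept the lengths congruent to $-1$ modulo the $j$-th prime. The database has size polynomial in $r$, while every witness has length at least $2^r-1$.

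Over $\{0,1\}$, we can use $r+1$ DFAs of size $O(r)$ to check that a word lists successive values of an $r$-bit counter, from $0$ to $2^r-1$. Every witness then has $2^r$ different factors of one length $O(r)$. A word with a straight-line grammar of size $g$ has at most $g\ell$ different factors of length $\ell$ [7], so the witnesses need grammars of exponential size. ∎

An unlimited distance automaton must pay often on some words, but a run may choose where it pays. The next lemma distributes the DFAs so that this choice does not help.

**Lemma 6.** *Fix an unlimited distance automaton and a number $\theta\ge1$. From DFAs $A_1,\dots,A_r$ one can compute in logarithmic space a non-empty accepted word $a_1\cdots a_k$ and DFAs $B_1,\dots,B_k$ such that:*

1. *$\bigcap_jL(A_j)\subseteq L(B_i)$ for all $i$.*
2. *Let $t_i\in L(B_i)$ for all $i$. If, for some accepting run, the set $\{t_i\mid\text{the run pays at the $i$-th letter}\}$ has at most $\theta$ elements, then some $t_i$ lies in $\bigcap_jL(A_j)$.*

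*Proof.* Let $n$ be the number of states and $J=[r]^\theta$. For each matrix $E$ in the closure of Lemma 3, we construct a word $W_E$ whose letters carry sets of *tags* from $J$. A run is *complete* if, for every $j\in J$, it pays at a letter tagged $j$. For all states $p,q$ we maintain:

(i) There is a run from $p$ to $q$ on $W_E$ if and only if $E(p,q)\ne\infty$.

(ii) If $E(p,q)\neq0$, then every such run pays somewhere.

(iii) If $E(p,q)=\omega$, then every such run is complete.

For a letter matrix, take the letter without tags. For a product, concatenate the two words. The invariants are immediate in both cases.

For $E^\sharp$, concatenate one *group* for each $j\in J$. This group consists of $n$ copies of $W_E$, with the tag $j$ added to every letter. Since $E$ is idempotent and a run through $n$ copies repeats a state at their boundaries, $E$ and $E^\sharp$ have the same entries $\infty$, and (i) holds.

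Consider a run from $p$ to $q$. Let $\mu$ be the largest entry $E(p',q')$ such that the run traverses a copy from $p'$ to $q'$. Suppose there is a group in which it does not pay. Some state $z$ occurs twice among the $n+1$ boundaries of this group. By (ii) for $E$ and idempotence, $E(z,z)=0$ and $E(p,z),E(z,q)\le\mu$. Hence $E^\sharp(p,q)\le\mu$.

A run that never pays has $\mu=0$, which proves (ii). If $E^\sharp(p,q)=\omega$, then either the run pays in every group or $\mu=\omega$. In both cases it is complete, which proves (iii).

Now take $W_E$ for the matrix given by Lemma 3. It is accepted, and all its accepting runs are complete. Since $E$ is built by a fixed number of operations, $W_E$ has polynomial length and each letter has a bounded number of tags. Let $B_i$ be the product of those $A_j$ whose index occurs in a tag of the $i$-th letter. All this can be computed with a constant number of counters, and the first claim holds.

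For the second, list the words at paying letters as $t^{(1)},\dots,t^{(\theta)}$, allowing repetitions. Suppose each $t^{(h)}$ is rejected by some $A_{j_h}$. The run pays at a letter tagged $(j_1,\dots,j_\theta)$. The word at this letter is some $t^{(h)}$ and is accepted by $A_{j_h}$, a contradiction. ∎

## 4 References to Heavy Atoms

The first dichotomy concerns how often heavy atoms must be used.

**Theorem 2.** *If $\bar\alpha$ does not simulate intersection over $\{0,1\}$, then there is a constant $C$ with the following property.*

$(\mathrm A_C)$ *In every parsed match, each path can be replaced by an accepting path that has the same label under the same assignment and takes transitions of $C$-heavy atoms at most $C$ times.*

The idea is that a sufficiently heavy value has a middle part that can be replaced by the code of any binary word. The other transitions of the parser gain nothing from this replacement. So if many references are unavoidable, they force many codes to agree.

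### 4.1 Construction of the Distance Automaton

Paths of defining components have constant length. We therefore fix a parsed match with assignment $\sigma$, and a using component with word $w$.

We apply the following *gap principle* twice. If $f(a)>a$ for all $a$ and $k$ numbers are given, then there is an $a\in\{1,f(1),\dots,f^k(1)\}$ such that none of the numbers lies in $(a,f(a)]$. The two functions $F$ and $G$ to which we apply it are specified in Step 3 and depend only on $\bar\alpha$.

**Step 1: Cores.** Choose $T$ such that no $\kappa(\sigma(y))$ lies in $(T,F(T)]$, where $F(T)\ge6T$. Light atoms, heavy atoms and breaks now refer to $T$.

The value of a heavy atom contains a break, and its first and last breaks are disjoint. Otherwise it would be a product of six $T$-periodic words, by Lemma 1(b). Write
$$\sigma(y)=P_y\,W_y\,z_y\,W'_y\,S_y,$$
where $W_y,W'_y$ are these two breaks. Then $P_y$ and $S_y$ are $T$-periodic, and $\kappa(z_y)>F(T)-6T$. We call $c_y=W_yz_yW'_y$ the *core* of $y$.

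**Step 2: Refining the parser.** Replace each transition of a light atom by a chain of $T$ transitions with $T$-periodic labels that spell its value. Replace each transition of a heavy atom $y$ by a chain labelled $P_y,c_y,S_y$. The middle transition is a *core transition for $y$*. All transitions other than core transitions are *plain*.

Next, subdivide each plain transition so that its first $2T$ and last $2T$ letters are read one at a time. The numbers of states and transitions are now bounded in terms of $T$. Whatever words the core transitions carry, the following holds.

$(*)$ *In the label of an accepting path, neither end of a break lies strictly inside a plain transition.*

Indeed, a plain label of length at least two lies in a $T$-periodic factor that extends $2T$ letters further on both sides. This factor would contain the break.

**Step 3: Variants of the cores.** By the gap principle, choose $L$ such that no plain label has its length in $(L,G(T,L)]$. Plain transitions with labels of length at most $L$ are *short*. Form an NFA from the short transitions by spelling out their labels.

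Write $u\approx u'$ if $u$ and $u'$ label paths between the same pairs of states, both in this NFA and in the NFAs for all $\Gamma_y$. This is a congruence whose index is at most some $I(T,L)$. Once $G$ is fixed, $L$ is bounded in terms of $T$. Let $F(T)$ be $6T$ plus twice the largest possible value of $I(T,L)$. Then $\kappa(z_y)>2I(T,L)$ for every heavy $y$.

**Lemma 7.** *For every heavy $y$ there are words $u,v$ and* blocks *$b_0\ne b_1$ such that all words of $u\{b_0,b_1\}^*v$ are $\approx$-equivalent to $z_y$. No block is $T$-periodic, and the blocks of all heavy atoms have the same length $\lambda$. The lengths of all these words are bounded in terms of $T$ and $I=I(T,L)$.*

*Proof.* We use the classical argument for bounded regular languages [12]. The classes of $\approx$ form a DFA with at most $I$ states. By jumping to the last visit of each state, we factor its run on $z_y$ into at most $I$ loops, separated by single letters.

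If all loops at a state commute, then each has period at most $I$, because it commutes with a shortest non-empty one. If this held at every visited state, we would have $\kappa(z_y)\le2I$. So some visited state has loops $g,h$ with $gh\ne hg$. Choose $u$ leading to this state, and $v$ leading from it to the class of $z_y$. There are finitely many DFAs with at most $I$ states, so $u,g,h,v$ can be chosen with lengths bounded in terms of $I$.

Replace $g,h$ by $gh,hg$, and then by suitable powers. Now $g\neq h$, and these words have one common length for all heavy atoms. If $g^{T+1}h$ had a period $p\le T$, it would have period $\gcd(p,|g|)$ by the theorem of Fine and Wilf, and then $g=h$. So we can take $b_0=g^{T+1}hg$ and $b_1=g^{T+1}hh$. ∎

The words in $W_yu\{b_0,b_1\}^*vW'_y$ are the *variants* of $c_y$. A $T$-periodic factor of a variant contains no whole block, so its length is at most $4T+|u|+|v|+2\lambda$. Let $G(T,L)>L$ be an upper bound for this number. The bound does not involve $F$, so the definitions are not circular. We obtain:

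$(**)$ *Every variant of $c_y$ is $\approx$-equivalent to $c_y$, and it begins and ends with a break. Every plain transition whose label occurs in it is short.*

**Step 4: The automaton.** The core transitions on the given path yield a factorisation $w=s_0c_{y_1}s_1\cdots c_{y_k}s_k$. We define a distance automaton whose letters are the pairs $(y_i,s_i)$. It has the states and final states of the refined parser. A state is initial if a plain path labelled $s_0$ leads to it from an initial state of the parser. The letter $(y,s)$ leads from $p$ to $q$

- with cost $0$, if some path from $p$ to $q$ reads $c_y$ by short transitions and then $s$ by plain transitions;
- otherwise with cost $1$, if some path from $p$ to $q$ takes a core transition for $y$ and then reads $s$ by plain transitions.

This automaton accepts $(y_1,s_1)\cdots(y_k,s_k)$. Since $T$ is bounded by a constant, so is its number of states.

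### 4.2 Proof of Theorem 2

Suppose the automaton is limited for every parsed match and every using component. Let $n$ be the bound on the number of states. A run of cost at most $H(n)$ gives an accepting path for $w$ with at most $H(n)$ core transitions. So $(\mathrm A_C)$ holds once $C$ exceeds $H(n)$, all possible $T$ and all $|\tau_x|$.

Otherwise, fix a parsed match and a component for which the automaton is unlimited. Everything constructed above is now constant. We show that $\bar\alpha$ simulates intersection over $\{0,1\}$.

**Coding.** For heavy $y$, with the words of Lemma 7, let $\varphi_y(0)=b_0b_1$ and $\varphi_y(1)=b_1b_0$. For $t\in\{0,1\}^*$, define the variant
$$c_y(t)=W_y\,u\,(b_1b_0^{K_y}b_1)\,\varphi_y(t)\,(b_1b_0^{K'_y}b_1)\,v\,W'_y.$$
The two bracketed factors are *markers*. A *text* is a word $s_0c_{y_1}(t_1)s_1\cdots c_{y_k}(t_k)s_k$, where the $(y_i,s_i)$ are arbitrary letters of the automaton. The displayed factors $c_{y_i}(t_i)$ are its *slots*.

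**Lemma 8.** *The constants $K_y,K'_y$ can be chosen so that every occurrence of a word $c_y(t)$ in a text is a slot with $y_i=y$ and $t_i=t$.*

*Proof.* Call two adjacent, different blocks of a slot a *barrier*. A factor with period $\lambda$ contains no barrier. The first two and the last two blocks of each slot form barriers, and three consecutive equal blocks occur only in markers. Hence there is a constant $Z\ge3\lambda$, independent of the numbers $K_y,K'_y$, such that every factor with period $\lambda$ and length above $Z$ lies inside a marker.

Choose all these numbers larger than $Z$ and with pairwise differences at least $2$. A marker $b_1b_0^Kb_1$ contains exactly one maximal factor with period $\lambda$ and length above $Z$. It extends $b_0^K$ by fewer than $\lambda$ letters on each side. So its length determines $K$, and its maximality is visible within the marker. Therefore any occurrence of a marker word is a marker with the same $K$.

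An occurrence of $c_y(t)$ thus starts at the start of a slot for $y$ and ends at the end of one. It contains only two long maximal factors with period $\lambda$, so these slots coincide. Finally, $\varphi_y$ is injective. ∎

**The languages.** Apply Lemma 6 with $\theta$ equal to the number of core transitions. We obtain a word $(y_1,s_1)\cdots(y_k,s_k)$ and DFAs $B_1,\dots,B_k$.

- The fixed component receives the texts for this word with $t_i\in L(B_i)$ for all $i$.
- The component defining $x$ receives the language obtained from $\tau_x$ by replacing each light atom with its value, and each occurrence of a heavy atom $y$ with $\{P_yc_y(t)S_y\mid t\in\{0,1\}^*\}$.
- Every other component receives $\{\varepsilon\}$ if its word in the fixed match is empty, and $\Sigma^+$ otherwise.

**Completeness.** Let $t\in\bigcap_jL(A_j)$. Change the value of each heavy atom $y$ to $P_yc_y(t)S_y$, which lies in $\Gamma_y$ by $(**)$. Again by $(**)$, an accepting run of the distance automaton gives an accepting path for the text in which all $t_i$ equal $t$. The other components keep their paths.

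**Soundness.** Take any match in the product of the languages, whatever its shape. The value of each variable is the word of its defining component, so it has the form prescribed above. Fix one such factorisation for each variable. This gives every core transition one fixed label $c_y(t)$. With these labels, the refined parser has an accepting path for the text in the match.

By Lemma 8, core transitions read exactly slots. Together with $(*)$, this shows that the path is at a state at both ends of every slot. It reads the words between slots by plain transitions. By $(**)$, it reads each slot either by a core transition or by short transitions. In the second case, $c_y$ can also be read by short transitions between the same states.

We thus obtain an accepting run of the distance automaton that pays only at slots read by core transitions. At most $\theta$ different words $t_i$ occur at these slots. By Lemma 6, some $t_i$ is accepted by all $A_j$, and the text contains $\varphi_{y_i}(t_i)$. ∎

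## 5 The Length of Light Atoms

The second dichotomy concerns how long the values of light atoms must be. An *instance* is a database together with a pair of end nodes for each component.

**Theorem 3.** *Let $T\ge1$. If $\bar\alpha$ does not simulate intersection over $\{0\}$, then the following holds.*

$(\mathrm B_T)$ *Every instance that has a witness has a parsed witness in which the values of all $T$-light atoms have length polynomial in the size of the instance.*

For intuition, let $x=a^n$. Suppose that each maximal block of $a$'s must have a length in some residue class $\ell \bmod p$, where $p\le N$ and the database has $N$ nodes. Under $(xb)^*$, every block imposes a congruence on $n$, and together they can force $n$ to be superpolynomial. Under $(x^+b)^*$, a block only requires that $\gcd(n,p)$ divides $\ell$. All these conditions are easiest to meet if $n$ has no unnecessary prime factors up to $N$, and the sieve provides a small such $n$. The distance automaton will count the blocks of the first kind.

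### 5.1 Construction of the Distance Automaton

Fix an instance with $N$ nodes and a parsed witness with assignment $\sigma$. By adding isolated nodes, we assume that $N\ge2T$ and that the NFAs for the $\Gamma_y$ have at most $N$ states.

**Step 1: Powers.** Factor the value of each light atom into $T$ words of the form $w^kw'$, where $w$ is primitive, $|w|\le T$ and $w'$ is a proper prefix of $w$. If $k\ge N+2T$, write this word as $w^{2T}w^nw'$ and call $w^n$ a *power*.

Let $w_1^{n_1},w_2^{n_2},\dots$ be all powers. Their number is bounded by a constant, and $n_i\ge N$. We write $\bar n$ for the vector of exponents. Only these exponents will be changed.

**Step 2: Refining the parser.** Fix a component. Append a new letter $\dashv$ to its word, and extend the parser so that it reads this letter last. Replace each atom transition by a chain that spells its value. Each power is read by one *power transition*, and the remaining factors by *constant transitions*. Letter transitions also count as constant.

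Subdivide each constant transition after each of its first $2T$ letters, and also after its first break if it has one. The state set $Q$ and the number of transitions are bounded by constants. For any choice of exponents, the following holds.

$(\dagger)$ *In the label of an accepting path, the right end of a break does not lie strictly inside a power transition. Suppose it lies strictly inside an undivided constant label, and the part of that label before the last letter of the break is $T$-periodic. Then the label has been subdivided there.*

The first claim holds because $w_i^{n_i}$ is preceded by $w_i^{2T}$. In the second, the break either ends within the first $2T$ letters of the label or is its first break.

**Step 3: Pieces.** For each power transition on the given path, cut the word at the end of the first break that ends after this transition. Such a break exists because of $\dashv$. By Lemma 1, the factor that starts with the power $w_i^{n_i}$ and ends one letter before the cut has least period $|w_i|$. By $(\dagger)$, the path is at a state at every cut. It therefore decomposes into *pieces*, each with at least one power transition, followed by a *tail* with none.

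For a piece $\rho$, take the longest factor with this period that ends just before its last letter. We call it the *stretch*. It contains all power transitions of $\rho$. The label of $\rho$ has the form
$$s\,v^{\ell}\,e,$$
where $s$ is the part before the stretch, $v$ is primitive, $|v|\le T$ and $\ell\ge N$. The word $e$ consists of a proper prefix of $v$ and one further letter, which breaks the period.

**Step 4: Readings.** A *reading* of $\rho$ is a path $\pi$ of the refined parser, between any two states, that has a label $s\,v^{\ell(\pi)}e$ and all its power transitions inside the corresponding stretch. By Lemma 1, the words $w_i$ of these transitions are conjugates of $v$. If the exponents are changed to $\bar n'$, the label therefore becomes $s\,v^{\ell_\pi(\bar n')}e$ with
$$\ell_\pi(\bar n')=\ell(\pi)+\sum_ik_i(n'_i-n_i),$$
where $k_i$ counts the uses of the $i$-th power in $\pi$.

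The reading is *exact* if $\ell(\pi)=\ell$. It is *flexible* if, inside the stretch, it contains a closed walk with at most $|Q|T$ transitions whose label has length $g|v|$, where
$$g\ge1\qquad\text{and}\qquad\ell(\pi)\equiv\ell\pmod g.$$
Under $\bar n'$, this walk has a label of length $g(\bar n')|v|$, given by the analogous formula. Each repetition of the walk then inserts $g(\bar n')$ copies of $v$.

**Step 5: The automaton.** Its letters are the pieces, and its states are $Q\times Q$. A piece $\rho$ from $p$ to $q$ leads from $(p,p')$ to $(q,q')$

- with cost $0$, if it has a flexible reading from $p'$ to $q'$;
- otherwise with cost $1$, if it has an exact reading from $p'$ to $q'$.

A pair is initial if both its states are initial. A pair $(q,q')$ is final if the tail starts in $q$, and constant transitions can read the label of the tail from $q'$ to a final state.

Every accepted sequence of pieces, followed by the tail, is an accepting path of the parser. The given sequence is accepted, because each piece is an exact reading of itself. For a defining component the automaton accepts only finitely many words, so it is limited.

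### 5.2 Proof of Theorem 3

The theorem follows from the next two lemmas.

**Lemma 9.** *If the automaton is limited for all instances, parsed witnesses and components, then $(\mathrm B_T)$ holds.*

*Proof.* Fix an instance and a parsed witness. For each component, take an accepting run of cost at most $H(|Q|^2)$ on its sequence of pieces. Along these runs, choose exact readings where they pay and flexible readings elsewhere. Lemma 2, applied to the database path that reads $v^\ell$, gives every piece a modulus.

Let $d$ be a constant that bounds both $|Q|T$ and the total number of closed walks with at most $|Q|T$ transitions in the refined parsers.

Consider a closed walk of a chosen flexible reading that has no power transition. Its label, repeated twice, is $T$-periodic and contains the whole value of every atom whose chain the walk touches. These atoms are therefore light. They have no powers, so their values have length $O(N)$. Hence $g=O(N)$ for such a walk.

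Let $M$ be the product of the following numbers:

- the moduli of the pieces at which a run pays;
- for each power, its modulus in a fixed accepting run of the NFA for its atom;
- the numbers $g$ of the at most $d$ walks just considered;
- for each prime up to $d$, its least power that is at least $N$.

There are constantly many factors, so $M$ is polynomial in $N$. Choose $r_i\equiv n_i\pmod M$ with $2N^2\le r_i<2N^2+M$. We set $n'_i=r_i+Mt$ and claim that there is a polynomially bounded $t\ge0$ such that
$$\gcd(g(\bar n'),p)\ \text{ divides }\ M\tag{1}$$
for all $p\le N$ and the closed walks of all chosen flexible readings.

For a walk without power transitions, $g(\bar n')=g$ divides $M$. For a walk with $k\ge1$ power transitions, we have $g(\bar n')=g(\bar r)+kMt$ and $k\le d$. Primes up to $d$ cannot violate (1), by the last item in the definition of $M$.

Let $z$ be a prime with $d<z\le N$, and let $z^a$ be its largest power that divides $M$. It suffices to ensure that $z^{a+1}$ does not divide $g(\bar r)+kMt$. Since $kM/z^a$ is invertible modulo $z$, this forbids at most one residue class of $t$ modulo $z$. All walks together forbid at most $d$ classes, so Lemma 4 proves the claim.

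Change the exponents to $\bar n'$. By Lemma 2, the value of each atom $y$ remains in $\Gamma_y$. Light atoms stay light and now have polynomial length, while heavy atoms are unchanged. It remains to fit the chosen readings into the database. Consider a piece with modulus $p$ and reading $\pi$.

If the run pays there, then $\pi$ is exact and $p$ divides $M$. So $\ell_\pi(\bar n')\equiv\ell\pmod p$. Moreover, $\ell_\pi(\bar n')$ equals $\ell$ if $\pi$ has no power transition, and it is at least $2N^2$ otherwise.

If the run does not pay, then $\pi$ is flexible. Let $h=\gcd(g(\bar n'),p)$. By (1), $h$ divides $M$. As $g(\bar n')\equiv g\pmod M$, it also divides $g$. Therefore
$$\ell_\pi(\bar n')\equiv\ell(\pi)\equiv\ell\pmod h.$$
Consequently there are arbitrarily large $j$ with $\ell_\pi(\bar n')+j\,g(\bar n')\equiv\ell\pmod p$. Insert $j\geq 2N^2$ repetitions of the closed walk, for such a $j$.

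In both cases, Lemma 2 shows that the new label can be read between the same database nodes as the old one. Concatenate the readings, add the constant path for the tail given by the final state, and remove $\dashv$. This yields the required witness. ∎

**Lemma 10.** *If one of the automata is unlimited, then $\bar\alpha$ simulates intersection over $\{0\}$.*

*Proof.* Fix the instance, parsed witness and using component of this automaton. All objects of Section 5.1, including $N$ and $\bar n$, are now constant.

Let $Z=|Q|(\max|s|+T+1)$, with the maximum taken over the pieces. Choose $K\ge3$ larger than

- $N$ and the length of the tail's label;
- $\ell$ and $|s|+2T+1$, for every piece;
- the label length, under $\bar n$, of every path with at most $Z$ transitions.

Let $R=K!$. For a piece $\rho$ with $h$ power transitions and for $\nu\ge0$, let
$$\rho[\nu]=s\,v^{\ell+hR(\nu+1)}\,e.$$
This is the label of $\rho$ when all exponents are increased by $R(\nu+1)$.

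**The languages.** Let $\theta$ be the number of pairs of a piece and a path with at most $Z$ transitions. Lemma 6 gives an accepted word $\rho_1\cdots\rho_k$ and unary DFAs $B_1,\dots,B_k$.

- The fixed component receives the words $\rho_1[\nu_1]\cdots\rho_k[\nu_k]$ with $0^{\nu_i}\in L(B_i)$, followed by the label of the tail, and with $\dashv$ removed.
- The component defining $x$ receives the language obtained from $\sigma(\tau_x)$ by replacing each occurrence of a power $w_i^{n_i}$ with $w_i^{n_i}(w_i^R)^+$.
- Every other component receives $\{\varepsilon\}$ or $\Sigma^+$, as in Section 4.2.

**Completeness.** Suppose all $A_j$ accept $0^\nu$. Increase all exponents by $R(\nu+1)$. Every modulus divides $R$, so the values stay in their languages $\Gamma_y$ by Lemma 2. For the fixed component, use the path $\rho_1\cdots\rho_k$ followed by the tail. The other components keep their paths.

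**Soundness.** Take any match in the product of the languages. As in Section 4.2, the defining components give every power transition one fixed exponent. It exceeds the original exponent by a positive multiple of $R$. With these exponents, the refined parser has an accepting path for the word of the fixed component, followed by $\dashv$.

Each $\rho_i[\nu_i]$ ends with a break, and its stretch is longer than every constant label. By $(\dagger)$, the path decomposes into paths for the words $\rho_i[\nu_i]$ and a path for the label of the tail. The last of these uses only constant transitions, because power labels are too long for it.

Consider the path for $\rho_i[\nu_i]$, and let $s,v,\ell,e$ belong to $\rho_i$. Each power label on it is longer than $|s|+2T+1$, so it overlaps the stretch in at least $2T$ letters. By Lemma 1(a) and the maximality of the stretch, it lies inside the stretch. Reset all exponents to $\bar n$ and delete closed walks with empty label. We obtain a reading $\pi_i$ of $\rho_i$ with
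$$\ell(\pi_i)\equiv\ell\pmod R.$$

Suppose that, inside the stretch, $\pi_i$ visits some state twice at positions congruent modulo $|v|$. Two closest such visits enclose a closed walk with at most $|Q|T$ transitions. Its label has length $g|v|$ with $1\le g<K$. Since $g$ divides $R$, the reading is flexible.

Otherwise, $\pi_i$ makes at most $|Q|T$ visits to states inside the stretch, and at most $|Q|$ at each of the other $|s|+1$ positions. So it has at most $Z$ transitions. Both $\ell(\pi_i)$ and $\ell$ are then less than $K$, and the reading is exact.

The readings $\pi_i$ thus give an accepting run of the distance automaton. Wherever it pays, $\pi_i$ has at most $Z$ transitions. The exponents in the match are fixed, so $\pi_i$ determines the word $\rho_i[\nu_i]$, and the pair $(\rho_i,\pi_i)$ determines $\nu_i$. Hence at most $\theta$ values $\nu_i$ occur at paying letters. By Lemma 6, some $0^{\nu_i}$ is accepted by all $A_j$, and the match contains the factor $v^{\nu_i}$. ∎

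## 6 Proof of Theorem 1

For the upper bounds, we guess the images of the constantly many node variables and a shape. It then remains to solve an instance, so the graph pattern and the projection play no role.

**Case 1: $(\mathrm A_C)$ and $(\mathrm B_C)$ hold for some $C$.** Apply first $(\mathrm B_C)$ and then $(\mathrm A_C)$. Every positive instance has a parsed witness in which $C$-light atoms have polynomial length and $C$-heavy atoms are used at most $C$ times per component.

The value of a light atom is described by $C$ words of length at most $C$ and by $C$ lengths in binary. This takes $O(\log N)$ bits. The algorithm guesses which atoms to treat as light, and their descriptions. For each component it also guesses the sequence of uses of the other atoms, with the parser transition and the two database nodes of each use. It then checks the following.

1. The value of each light atom $y$ lies in $\Gamma_y$.
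2. The parts before, between and after the guessed uses can be read simultaneously in the parser and the database, using only letters and light atoms.
3. For each other atom $y$, a single word of $\Gamma_y$ labels paths between the node pairs of all its uses.

The first two checks generate the values of light atoms letter by letter with counters. The third is reachability in the product of a fixed NFA with constantly many copies of the database. So the algorithm works in NL, and it accepts exactly the positive instances. Shortest paths in these products have polynomial length, which gives short witnesses.

**Case 2: $(\mathrm A_C)$ holds for some $C$, but Case 1 does not apply.** Then $(\mathrm B_C)$ fails. Theorem 3 and Lemma 5 give NP-hardness and exclude short witnesses.

For the upper bound, note that a word defines a relation on the database nodes and on the states of the NFAs for the $\Gamma_y$. There are $2^{O(N^2)}$ such relations. By the pigeonhole principle, every exponent in a light value can be reduced to $2^{O(N^2)}$ without changing its relation.

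The descriptions in Case 1 now have polynomially many bits, and their relations can be computed by repeated squaring. The same algorithm therefore works in NP. It yields witnesses that are products of polynomially many letters and light values. Repeated squaring also gives these values grammars of polynomial size, so the witnesses are compressible.

**Case 3: $(\mathrm A_C)$ holds for no $C$.** Theorem 2 and Lemma 5 give PSPACE-hardness and exclude compressible witnesses.

Membership follows from the standard argument with transition relations (see [1]). Guess a relation on the database nodes for each atom $y$. Verify it by guessing a word of $\Gamma_y$ letter by letter, storing only the current relation and NFA state. Then test reachability in the product of the database with each parser. This takes nondeterministic polynomial space, which equals PSPACE.

The three conditions on witnesses exclude each other, so the proof is complete. ∎

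**Example 1.** We return to the table in Section 1.1, using the obvious NFAs as parsers. The first three rows satisfy $(\mathrm A_1)$, since $\kappa(a^n)=1$. The first row simulates unary intersection by giving each DFA one block of $a$'s, so it has type 2. In the second and third rows, inserting one more $a$ or $x$, respectively, turns each piece into a flexible reading of itself. These rows have type 1.

The fourth row simulates binary intersection in the same way as the first. Encode $0$ by $aa$ and $1$ by $ab$, and end each code with $bb$, so that no code is a proper prefix of another. It therefore has type 3. In the fifth row the first alternative can be deleted. No reference remains, and the type is 1.

## 7 Conclusions and Open Problems

For anchored queries that are acyclic and projection-free, the size of witnesses determines the data complexity. A starred reference is harmless if it can be avoided up to a bounded number of times, or if the remaining constraints can be met by a short value made of a few periodic factors. In all other cases, the query simulates the intersection of unary or of binary automata.

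We have not shown that the type is decidable. A decision procedure would have to solve negated string containment, which was proved decidable only recently [15]. Indeed, let $u,v$ be words over variables with regular ranges over an alphabet $\Delta$ disjoint from $\{a,b,c,\#\}$. Add the components $x\{(a\vee b)^*\}$ and
$$u\,\#\,(xc)^*\ \vee\ \Delta^*v\,\Delta^*\,\#\,(a\vee b\vee c)^*.$$
If the value of $v$ is always a factor of the value of $u$, the first alternative is redundant and the type is 1. Otherwise, fixing a counterexample shows that the type is 3.

Our lower bounds do not extend to every graph pattern and projection. For example, the first query of Section 1.1 becomes trivial when all its node variables are projected away.

Finally, we leave open whether the trichotomy survives when definitions may contain starred references. Values such as $(a^nb)^k$ then have periods of unbounded length, and our bounds on the number of states no longer apply.

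## References

[1] T. Anderson, J. Loftus, N. Rampersad, N. Santean, J. Shallit. Detecting palindromes, patterns and borders in regular languages. *Inf. Comput.* 207, 2009.

[2] G. Bagan, A. Bonifati, B. Groz. A trichotomy for regular simple path queries on graphs. *PODS*, 2013.

[3] P. Barceló, D. Figueira, M. Romero. Boundedness of conjunctive regular path queries. *ICALP*, 2019.

[4] P. Barceló, L. Libkin, A. W. Lin, P. T. Wood. Expressive languages for path queries over graph-structured data. *ACM Trans. Database Syst.* 37, 2012.

[5] P. Barceló, L. Libkin, J. Reutter. Parameterized regular expressions and their languages. arXiv:1107.0577, 2011.

[6] P. Barceló, P. Muñoz. Graph logics with rational relations: the role of word combinatorics. *ACM Trans. Comput. Log.* 18, 2017.

[7] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, A. Shelat. The smallest grammar problem. *IEEE Trans. Inf. Theory* 51, 2005.

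[8] M. Chrobak. Finite automata and unary languages. *Theor. Comput. Sci.* 47, 1986.

[9] D. Figueira, V. Ramanathan. When is the evaluation of extended CRPQ tractable? *PODS*, 2022.

[10] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.

[11] Z. Galil. Hierarchies of complete problems. *Acta Inform.* 6, 1976.

[12] S. Ginsburg, E. H. Spanier. Bounded regular sets. *Proc. Amer. Math. Soc.* 17, 1966.

[13] H. Halberstam, H.-E. Richert. *Sieve Methods*. Academic Press, 1974.

[14] K. Hashiguchi. Limitedness theorem on finite automata with distance functions. *J. Comput. Syst. Sci.* 24, 1982.

[15] V. Havlena, M. Hečko, L. Holík, O. Lengál. Negated string containment is decidable. arXiv:2506.22061, 2025.

[16] D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.

[17] H. Leung. Limitedness theorem on finite automata with distance functions: an algebraic proof. *Theor. Comput. Sci.* 81, 1991.

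[18] W. Martens, M. Niewerth, T. Popp. A trichotomy for regular trail queries. *Log. Methods Comput. Sci.* 19(4), 2023.

[19] M. L. Schmid. Conjunctive regular path queries with string variables. *PODS*, 2020. arXiv:1912.09326.

[20] I. Simon. On semigroups of matrices over the tropical semiring. *RAIRO Inform. Théor. Appl.* 28, 1994.

[21] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
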